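# A short proof of self-concordance for generalized power cone barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chares conjectured that an explicit function is an $(n+1)$-self-concordant barrier for the $(n,m)$-generalized power cone. Roy and Xiao proved the conjecture by reducing it to a moment inequality, which they established by induction and case analysis. This note gives a shorter proof, valid in all dimensions and for all weights in the simplex. A classical Dirichlet integral shows that, at each interior point and along each line, the barrier has the same first three derivatives as $-\log\det(I+tS)$ for some symmetric matrix $S$ of order $n+1$. Self-concordance then follows because the $\ell_3$-norm is at most the $\ell_2$-norm. The same argument covers Roy and Xiao's barrier for the nonnegative power cone.

## 1 Introduction

Interior-point methods minimize a linear function over an affine section of a convex cone by following a path defined by a barrier. Given a $\nu$-self-concordant barrier, they reach accuracy $\epsilon$ in $O(\sqrt{\nu}\log(1/\epsilon))$ iterations [7].

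Let $\mathcal{K}$ be a closed, pointed convex cone with nonempty interior. A convex $C^3$ function $F:\operatorname{int}\mathcal{K}\to\mathbb{R}$ is *self-concordant* if

$$\left|D^3F(x)[h,h,h]\right| \le 2\left(D^2F(x)[h,h]\right)^{3/2} \tag{1}$$

for every interior point $x$ and every direction $h$. We call it a *$\nu$-self-concordant barrier* for $\mathcal{K}$ if it also tends to $+\infty$ at each boundary point of $\mathcal{K}$ and is logarithmically homogeneous, meaning that

$$F(\tau x)=F(x)-\nu\log\tau \qquad \text{for all } x\in\operatorname{int}\mathcal{K},\ \tau>0 .$$

For the barrier $-\log\det$ of the positive semidefinite cone, (1) is the elementary inequality $|\sum_j\mu_j^3|\le(\sum_j\mu_j^2)^{3/2}$ for the eigenvalues of a symmetric matrix [7]. For nonsymmetric cones, checking (1) often takes a long calculation. In this note, we show that for Chares' barrier on the generalized power cone, the check reduces to the semidefinite one.

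## 2 Barriers for generalized power cones

Fix integers $n,m\ge1$ and weights $\alpha$ in the simplex $\Delta_n=\{\alpha\in\mathbb{R}^n_+:\sum_i\alpha_i=1\}$. With the convention $0^0=1$, the *generalized power cone* and the *nonnegative power cone* are

$$\mathcal{K}_\alpha^{(n,m)}=\Big\{(x,z)\in\mathbb{R}^n_+\times\mathbb{R}^m:\ \prod_{i=1}^n x_i^{\alpha_i}\ge\|z\|_2\Big\},
\qquad
\mathcal{K}_\alpha^{+}=\Big\{(x,z)\in\mathbb{R}^n_+\times\mathbb{R}_+:\ \prod_{i=1}^n x_i^{\alpha_i}\ge z\Big\}.$$

For the three-dimensional cone $\mathcal{K}_\alpha^{(2,1)}$, Nesterov [6] gave a barrier with parameter 4. Chares [2] lowered the parameter to 3 and conjectured that his construction gives parameter $n+1$ in general. Roy and Xiao [8] proved this, together with an analogue for $\mathcal{K}_\alpha^+$. More recently, Zhang, Fu and Dai [10] determined the optimal parameter in the three-dimensional case, using a different barrier.

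The proof in [8] is the only earlier proof of the full conjecture that we know. It writes the barrier as $-\log f-\sum_i\log x_i$, computes three derivatives of $f$, and applies a composition lemma. What remains is to show that a $2\times2$ matrix of moments is positive semidefinite. This is done by induction on $n$, with an explicit factorization for $n=2$ and separate optimality arguments for $n=3$ and $n\ge4$.

We borrow the choice of $f$ from [8] and replace all the later steps. Completing a square shows that, to third order along a line, $f$ is an affine function minus a squared norm divided by the geometric mean. The Dirichlet integral turns this quotient into an average of quadratic-over-linear functions. As a result, $f$ agrees to third order with a Schur complement, and the term $-\sum_i\log x_i$ supplies the rest of a log-determinant.

Integral representations have been used to prove self-concordance before, notably for matrix monotone functions by Faybusovich and Tsuchiya [4]. The closest arguments to ours are those of Fawzi and Saunderson [3] and of He, Saunderson and Fawzi [5]. They express operator concave functions through the kernels $t^2/(1+\lambda t)$, whose Schur complement form is noted in [3], and then apply the compatibility theorem of Nesterov and Nemirovskii [7, Proposition 5.1.7]. The same kernels appear below, but we need neither operator concavity nor the compatibility theorem.

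We prove both theorems of [8], with no further restriction on $n$, $m$ or $\alpha$.

**Theorem 1.** *For all $n,m\ge1$ and $\alpha\in\Delta_n$, the cone $\mathcal{K}_\alpha^{(n,m)}$ has the $(n+1)$-self-concordant barrier*

$$F(x,z)=-\log\Big(\prod_{i=1}^n x_i^{2\alpha_i}-\|z\|_2^2\Big)-\sum_{i=1}^n(1-\alpha_i)\log x_i .$$

**Theorem 2.** *For all $n\ge1$ and $\alpha\in\Delta_n$, the cone $\mathcal{K}_\alpha^{+}$ has the $(n+1)$-self-concordant barrier*

$$F(x,z)=-\log\Big(\prod_{i=1}^n x_i^{\alpha_i}-z\Big)-\log z-\sum_{i=1}^n(1-\alpha_i)\log x_i .$$

## 3 Proofs of main results

We work on one line at a time. An interior point $(x,z)$ of either cone has $x>0$. Any line through it can therefore be written as $(x(t),z(t))$, where $z(t)$ is affine and $x_i(t)=x_i(1+t\delta_i)$ for some $\delta\in\mathbb{R}^n$. For $t$ near $0$, put

$$\xi(t)=\prod_{i=1}^n x_i(t)^{\alpha_i}=\xi(0)\prod_{i=1}^n(1+t\delta_i)^{\alpha_i}.$$

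All $O(t^4)$ terms refer to $t\to0$. Two smooth functions that differ by $O(t^4)$ have the same first three derivatives at $0$.

The first of our two lemmas is classical. It is known as Feynman's parametrization and as the finite Markov–Krein identity; see [1, 9]. We include the standard proof.

**Lemma 1** (Dirichlet average)**.** *For each $\alpha\in\Delta_n$ there is a random vector $w\in\Delta_n$ such that*

$$\prod_{i=1}^n y_i^{-\alpha_i}=\mathbb{E}\,\frac{1}{\langle w,y\rangle}\qquad\text{for all } y\in\mathbb{R}^n \text{ with } y>0 .$$

*Proof.* By setting $w_i=0$ whenever $\alpha_i=0$, we may assume that all $\alpha_i$ are positive. If $n=1$, take $w=1$. Otherwise, multiply $n$ gamma integrals and substitute $u=rw$ with $r>0$ and $w\in\Delta_n$. Then $du=r^{n-1}\,dr\,dw$, where $dw=dw_1\cdots dw_{n-1}$. The powers of $r$ cancel because $\sum_i\alpha_i=1$, so

$$\prod_{i=1}^n\Gamma(\alpha_i)\,y_i^{-\alpha_i}
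=\int_{\mathbb{R}^n_+}e^{-\langle u,y\rangle}\prod_{i=1}^n u_i^{\alpha_i-1}\,du
=\int_{\Delta_n}\Big(\int_0^\infty e^{-r\langle w,y\rangle}\,dr\Big)\prod_{i=1}^n w_i^{\alpha_i-1}\,dw .$$

The inner integral equals $1/\langle w,y\rangle$. Give $w$ the density $\prod_i w_i^{\alpha_i-1}/\Gamma(\alpha_i)$, which has total mass one by the case $y=(1,\dots,1)$. $\square$

**Lemma 2** (Reduction to a determinant)**.** *Let $f$ be smooth near $0$ with $f(0)>0$. Suppose that*

$$f(t)=\ell(t)-\frac{\|v(t)\|_2^2}{\xi(t)}+O(t^4) \tag{2}$$

*for some affine maps $\ell:\mathbb{R}\to\mathbb{R}$ and $v:\mathbb{R}\to\mathbb{R}^k$. Then*

$$\phi(t):=-\log f(t)-\sum_{i=1}^n\log x_i(t)$$

*equals $\phi(0)-\log\det(I+tS)+O(t^4)$ for some real symmetric matrix $S$ of order $n+1$. In particular, $\phi''(0)\ge0$ and $|\phi'''(0)|\le2\phi''(0)^{3/2}$.*

*Proof.* Dividing $f$ by $f(0)$ preserves the form (2) and shifts $\phi$ by a constant, so assume $f(0)=1$. Write $v(t)/\sqrt{\xi(0)}=p+tq$. Let $w$ be as in Lemma 1, and set $\lambda=\langle w,\delta\rangle$. Taking $y_i=1+t\delta_i$ in that lemma gives

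$$\frac{\|v(t)\|_2^2}{\xi(t)}=\mathbb{E}\,\frac{\|p+tq\|_2^2}{1+t\lambda}. \tag{3}$$

Since $p+tq=(1+t\lambda)p+t(q-\lambda p)$, we have

$$\frac{\|p+tq\|_2^2}{1+t\lambda}
=\underbrace{(1+t\lambda)\|p\|_2^2+2t\langle p,\,q-\lambda p\rangle}_{\text{affine in } t}
+\|q-\lambda p\|_2^2\,\frac{t^2}{1+t\lambda}. \tag{4}$$

Moreover,

$$\frac{t^2}{1+t\lambda}=\sum_{i=1}^n w_i\,\frac{t^2}{1+t\delta_i}+O(t^4), \tag{5}$$

because both sides equal $t^2-\lambda t^3+O(t^4)$. As $|\lambda|\le\max_i|\delta_i|$, the coefficients in (4) are bounded and the remainder in (5) is uniform in $w$. We may therefore take expectations. Combining (2)–(5) and using $f(0)=1$, we find a real number $\beta$ such that

$$f(t)=1+t\beta-\sum_{i=1}^n\frac{(t\gamma_i)^2}{1+t\delta_i}+O(t^4),
\qquad\text{where }\ \gamma_i=\Big(\mathbb{E}\big[w_i\|q-\lambda p\|_2^2\big]\Big)^{1/2}. \tag{6}$$

Now define

$$S=\begin{bmatrix}\beta&\gamma^T\\ \gamma&\operatorname{diag}(\delta)\end{bmatrix}.$$

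Apart from the remainder, the expression for $f$ in (6) is the Schur complement of the lower right block of $I+tS$. Hence

$$f(t)\prod_{i=1}^n(1+t\delta_i)=\det(I+tS)+O(t^4).$$

Both sides equal $1$ at $t=0$, so we can take logarithms. If $\mu_0,\dots,\mu_n$ are the (real) eigenvalues of $S$, then

$$\phi(t)-\phi(0)=-\log\det(I+tS)+O(t^4)=-\sum_{j=0}^n\log(1+t\mu_j)+O(t^4).$$

Thus $\phi''(0)=\sum_j\mu_j^2\ge0$ and $|\phi'''(0)|=2\,|\sum_j\mu_j^3|\le2\,(\sum_j\mu_j^2)^{3/2}$. $\square$

*Proof of Theorem 1.* The function

$$e^{-F(x,z)}=\Big(\prod_{i=1}^n x_i^{2\alpha_i}-\|z\|_2^2\Big)\prod_{i=1}^n x_i^{1-\alpha_i}$$

is smooth and positive in the interior of the cone, is homogeneous of degree $n+1$, and extends continuously to the boundary. At a boundary point, either the first factor vanishes, or $x_i=0$ for some $i$ with $\alpha_i=0$, in which case the second factor vanishes. So $F$ is logarithmically homogeneous with parameter $n+1$ and tends to $+\infty$ at the boundary.

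It remains to prove convexity and (1). Along any line through an interior point,

$$F(x(t),z(t))=-\log f(t)-\sum_{i=1}^n\log x_i(t),\qquad\text{where }\ f(t)=\xi(t)-\frac{\|z(t)\|_2^2}{\xi(t)}.$$

Let $\eta(t)=\xi(0)+t\xi'(0)$ be the tangent to $\xi$ at $0$. Completing the square gives

$$f=2\eta-\frac{\eta^2+\|z\|_2^2}{\xi}+\frac{(\xi-\eta)^2}{\xi}.$$

The last term is $O(t^4)$, since $\xi-\eta=O(t^2)$. Thus (2) holds with $\ell=2\eta$ and $v=(\eta,z)$. The point and the line were arbitrary, so Lemma 2 shows that $F$ is convex and satisfies (1). $\square$

*Proof of Theorem 2.* Here

$$e^{-F(x,z)}=z\Big(\prod_{i=1}^n x_i^{\alpha_i}-z\Big)\prod_{i=1}^n x_i^{1-\alpha_i}.$$

As above, this function is smooth and positive in the interior, is homogeneous of degree $n+1$, and tends to zero at the boundary. Along any line through an interior point, $F=-\log f-\sum_i\log x_i$ with $f=z-z^2/\xi$. This already has the form (2), with $\ell=v=z$, so Lemma 2 gives convexity and (1). $\square$
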